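# Drift, Then Spread Exactly: When the Spreading Noise Can Remove the Step-Size Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

Drift–Spread training alternates a critic-gradient step with the addition of independent noise. Many noise laws recover the Boltzmann policy as the step size tends to zero. We ask whether some noise law recovers it exactly at a fixed step size. The answer is yes for several non-Gaussian targets. We construct exact noise for log-gamma and logit-beta targets on explicit ranges of step sizes. In every dimension $d$, we do the same at small step sizes for soft minima of $d+1$ affine functions. For these targets, gradient steps with i.i.d. additive noise converge to the Boltzmann law in total variation, without a rejection step. In one dimension we obtain a complete classification for noise whose macroscopic jumps have probability $o(\eta^2)$ at step size $\eta$. Gaussian, log-gamma and logit-beta targets admit zero bias, and every other target has bias at least of order $\eta$. The jump condition is sharp, since the Cauchy target has an exact noise with jump probability of order $\eta^2$. Finally, within a broad light-tailed class in any dimension, no noise law removes the first-order bias unless the critic is quadratic.

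## 1 Introduction

| Target or critic | Dimension | Noise allowed | Bias | Result |
|---|---|---|---|---|
| Gaussian | any | local | $0$ | classical |
| Log-gamma, logit-beta | 1 | local | $0$ | Theorem 4.1 |
| Soft minimum of $d+1$ affine functions | any | local | $0$ | Theorem 4.2 |
| Every other target | 1 | local | $\Omega(\eta)$ | Theorem 4.4 |
| Cauchy | 1 | arbitrary | $0$ | Theorem 4.5 |
| Light-tailed and non-quadratic | any | arbitrary | $\Omega(\eta)$ | Theorem 4.6 |

**Table 1: What the choice of noise can achieve at small step size $\eta$.** Local noise makes macroscopic jumps with probability $o(\eta^2)$.

Maximum-entropy reinforcement learning improves a policy by moving it toward the Boltzmann distribution of a critic. DriftSpread (Luo et al., 2026) does this in two stages. Drift moves actions along the critic gradient, and Spread multiplies their characteristic function (CF) by that of a noise law. Under exact fitting, Luo et al. prove convergence to the target when the step size first tends to zero and the time then tends to infinity.

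Their limit does not depend on the shape of the noise, and they compare four shapes empirically. Training, however, uses a fixed step size. Spread also never samples the noise, so any law with a computable CF can be used. This suggests treating the noise as the unknown. *For which critics can Spread undo Drift exactly at the Boltzmann target?*

For a quadratic critic it suffices to adjust a covariance. For other critics one might expect a negative answer, because the error of Drift depends on the action and the noise does not. We show that this expectation is correct for a broad class of light-tailed targets, but fails for several families with exponential tails. One of these families arises from the tanh action map that DriftSpread already uses.

The paper makes three contributions. (1) We construct exact noise for non-Gaussian targets, including non-product targets in every dimension $d\ge2$. (2) We classify the one-dimensional targets under a sharp locality condition: if some noise beats first-order bias, then some noise removes the bias entirely. (3) We prove a first-order lower bound that holds uniformly over all noise laws.

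## 2 Related Work

**Bias of unadjusted Langevin.** With Gaussian noise, an exactly fitted cycle is a step of the unadjusted Langevin algorithm (Roberts and Tweedie, 1996). Its bias expansion goes back to Talay and Tubaro (1990), and Abdulle et al. (2014) give order conditions for the invariant law. Our Lemma C.1 is a Fourier version of such a condition that assumes nothing about the noise. Recent Wasserstein bounds are shown to be sharp using Gaussian targets and a prescribed noise (Pedrotti and Whalley, 2026; Chen et al., 2026). Those lower bounds disappear when the noise is retuned. Theorem 4.6 survives retuning and covers every other smooth strongly log-concave target.

**Changing the noise.** Correlating successive increments gives second-order accuracy at equilibrium (Leimkuhler et al., 2014). That scheme and the symmetrized scheme of Wibisono (2018) are exact for Gaussians. Grønbech-Jensen (2023) shows how non-Gaussian increments distort integrators that are exact for harmonic potentials. Oechsler (2023) adapts the drift to a Lévy noise in continuous time. We keep the plain gradient step and i.i.d. increments. We know of no earlier exactness result of this kind for a non-Gaussian target.

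**Autoregressions with prescribed marginals.** Finding an innovation law as a ratio of transforms is classical for linear autoregressions (Gaver and Lewis, 1980). Chamayou and Letac (1991) find explicit stationary laws for nonlinear recursions using exponential families. In our problem the map is dictated by the target's own score. The three one-dimensional families are the conjugate priors of the normal, Poisson and binomial families with quadratic variance (Morris, 1982). Closely related densities appear in the causal identifiability analysis of Zhang and Hyvärinen (2009). Our constructions also use Bessel hitting times (Kent, 1978) and the Ornstein–Zernike approach to Green-function asymptotics (see Ney and Spitzer, 1966).

## 3 Preliminaries

### 3.1 Drift–Spread under exact fitting

Fix a state, a critic $Q$ and a temperature $\lambda>0$, and write $x\in\mathbb R^d$ for the action. Set $U=-Q/\lambda$ and $h=\lambda\eta$. The Boltzmann target is $\pi^*\propto e^{-U}$. Throughout, $X\sim\pi^*$ and $\varphi(\omega)=\mathbb E e^{i\omega\cdot X}$.

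**Assumption 3.1.** $U\in C^2(\mathbb R^d)$, $e^{-U}$ is integrable, and $U$, $|\nabla U|$ and the Frobenius norm $\|\nabla^2U\|$ belong to $L^2(\pi^*)$.

This assumption is in force everywhere and holds in all our examples. Under exact fitting, the policy $\pi_k$ after $k$ cycles is the law of
$$
X_{k+1}=T_h(X_k)+\epsilon_k,\qquad T_h(x)=x-h\nabla U(x). \tag{1}
$$
The $\epsilon_k$ are i.i.d. with law $K$ and CF $m$, and are independent of $X_0$. Luo et al. take $\epsilon=\sqrt{2h}\,\xi$ for a fixed standardized $\xi$. We allow any $K$, which may depend on $h$ and $U$.

We call $K$ **exact** if (1) preserves $\pi^*$, that is, if
$$
m(\omega)\,\mathbb E e^{i\omega\cdot T_h(X)}=\varphi(\omega)\qquad\text{for all }\omega. \tag{2}
$$
For $U(x)=\frac12x^\top Hx$ and small $h$, the noise $\mathcal N(0,2hI_d-h^2H)$ is exact.

### 3.2 Bias and local noise

Let $\mathsf d(\mu,\pi^*)$ be the supremum of $|\int f\,d\mu-\int f\,d\pi^*|$ over bounded $C^1$ functions satisfying
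$$
|f|+|\nabla f|\le 1+|\nabla U|+\|\nabla^2U\|.
$$
Define
$$
\operatorname{Bias}(h,K)=\inf_{\pi_0}\ \limsup_{k\to\infty}\ \mathsf d(\pi_k,\pi^*).
$$
A lower bound on this quantity applies to every initial policy and every invariant law. If $\nabla^2U$ is bounded and $\mathbb E|X|^2<\infty$, the test functions have gradients of linear growth. Cauchy–Schwarz then gives $\mathsf d\le CW_2(1+W_2)$, so our lower bounds also hold in Wasserstein distance.

A family or sequence of noises $\epsilon_h$, with $h\to0$, is **local** if
$$
\mathbb P(|\epsilon_h|>r)=o(h^2)\qquad\text{for every }r>0. \tag{3}
$$
This holds for $\sqrt{2h}\,\xi$ whenever $\mathbb E|\xi|^4<\infty$, and hence for all four noises of Luo et al.

## 4 Exact Spreading Noise

We first construct exact noise (Section 4.1). We then classify the one-dimensional targets (Section 4.2) and give a lower bound in every dimension (Section 4.3). Proofs are in the appendix.

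### 4.1 Constructing the noise

When $\varphi$ has no zeros, equation (2) leaves at most one candidate for $m$. The difficulty is to show that this candidate is the CF of a probability law.

**Theorem 4.1 (Explicit exact noise).** *Let $d=1$.*

*(a) Log-gamma. Let $U(x)=e^x-\alpha x$ with $\alpha>0$, and let $0<h\le1/\alpha$. There is an exact, infinitely divisible noise with*
$$
m(\omega)=e^{-ih\alpha\omega}(1+ih\omega)^{\alpha+i\omega}.
$$

*(b) Logit-beta. Let $U(x)=c\log(1+e^x)-\alpha x$ with $0<\alpha<c$, and let $0<h\le4/c$. There is an exact noise with*
$$
m(\omega)=\frac{e^{-ih\alpha\omega}}{{}_1F_1(\alpha+i\omega;\,c;\,-ihc\omega)}.
$$
*To realize it, solve $dR_t=c\,dt+\sqrt{2R_t}\,dW_t$ from $R_0=0$, and let $\tau$ be the first time $R$ reaches $hc$. With an independent standard normal $Z$, set*
$$
\epsilon=\Big(\alpha-\frac c2\Big)(\tau-h)+\sqrt{2V}\,Z,\qquad V=\int_0^\tau\Big(1-\frac{R_t}4\Big)dt. \tag{4}
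$$
*If $\alpha=c/2$ and $h>4/c$, no exact noise exists.*

In (b), the range is $h\le1/\sup U''$, the usual step-size condition for gradient descent. In (a), the sequence $e^{X_k}$ is a stochastic Ricker model whose stationary law is exactly gamma.

Both parts extend to product targets coordinate by coordinate, with no loss in step size. The next result does not use a product structure. It covers the critics $Q(x)=-\log\sum_{j=0}^de^{v_j\cdot x+b_j}$ at every temperature.

**Theorem 4.2 (Soft-minimum critics).** *Let $v_0,\dots,v_d$ be the vertices of a simplex in $\mathbb R^d$ with the origin in its interior. For $c>0$ and $b_j\in\mathbb R$, let*
$$
U(x)=c\log\sum_{j=0}^de^{v_j\cdot x+b_j}.
$$
*For all sufficiently small $h$ there is an exact noise $\epsilon_h$ with a strictly positive density. These noises are local. As $h\to0$, the law of $\epsilon_h/\sqrt{ch}$ converges to the isotropic law with CF $1/{}_0F_1(;c;|\omega|^2)$.*

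The exact noise therefore stays non-Gaussian as the step size vanishes. Its limiting shape depends on $c$ but not on the simplex.

**Corollary 4.3 (Convergence at a fixed step size).** *With the noises of Theorems 4.1, 4.2 and 4.5, $\pi_k\to\pi^*$ in total variation for every initial policy.*

### 4.2 Classification in one dimension

**Theorem 4.4 (Zero bias or first-order bias).** *For $d=1$, the following are equivalent.*

*(i) There are $h_n\to0$ and local noises $K_n$ with $\operatorname{Bias}(h_n,K_n)=o(h_n)$.*

*(ii) There is a local family of noises that is exact for every sufficiently small $h$.*

*(iii) Up to an additive constant and an invertible affine change of $x$, the potential is*
$$
\tfrac12x^2,\qquad e^x-\alpha x\ \ (\alpha>0),\qquad\text{or}\qquad c\log(1+e^x)-\alpha x\ \ (0<\alpha<c).
$$

The rate $o(h^2)$ in (3) cannot be relaxed to $O(h^2)$.

**Theorem 4.5 (Locality is sharp).** *Let $U(x)=\log(1+x^2)$, so that $\pi^*$ is Cauchy. For all sufficiently small $h$ there is an exact noise $\epsilon_h$ with a strictly positive density. For every $r>0$,*
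$$
\mathbb P(|\epsilon_h|>r)\sim\frac{h^2}{\pi r^3}\qquad\text{as }h\to0.
$$

### 4.3 A lower bound for all noise laws

For light-tailed targets, rare jumps do not help.

**Theorem 4.6 (First-order barrier).** *Let $d\ge1$. Suppose that $\mathbb Ee^{s\cdot X}<\infty$ for all $s\in\mathbb R^d$, and that for every $\varepsilon>0$ there is $C_\varepsilon$ with*
$$
\|\nabla^2U\|\le\varepsilon|\nabla U|^2+C_\varepsilon. \tag{5}
$$
*If $U$ is not quadratic, there are $\gamma,h_0>0$ such that*
$$
\operatorname{Bias}(h,K)\ge\gamma h\qquad\text{for all }0<h\le h_0\text{ and all probability laws }K.
$$

The theorem requires neither convexity of $U$ nor any moment of the noise. Its hypotheses hold for every strongly convex $U$ with bounded Hessian.

## 5 Examples

We apply the results to settings used by Luo et al., and then show that geometry matters in higher dimensions.

**Bounded actions.** DriftSpread sets $a=\tanh u$ and runs both updates on $u$, with a Jacobian term added to the critic. Suppose the target makes the coordinates $(1+a_i)/2$ independent $\mathrm{Beta}(\alpha_i,\beta_i)$ variables. A flat critic is the case $\alpha_i=\beta_i=1$. Then $2u_i$ is logit-beta with $c=\alpha_i+\beta_i$, and its step size is $4h$. Theorem 4.1 gives exact noise in any action dimension whenever
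$$
\lambda\eta\max_i(\alpha_i+\beta_i)\le1.
$$
At their values $\lambda=0.04$ and $\eta=0.1$, this allows $\alpha_i+\beta_i\le250$.

**The Gamma-mixture noise.** Put $t=h|\omega|^2$. The limiting shape in Theorem 4.2, scaled by $\sqrt{ch}$, has log-CF $-t+t^2/(2(c+1))+O(t^3)$. Their Gamma mixture has log-CF $-\kappa\log(1+t/\kappa)$. The two laws agree through fourth moments exactly when $\kappa=c+1$.

**The ring.** For $U\propto(|x|^2-r_0^2)^2$, the Hessian grows quadratically and the gradient cubically. By Theorem 4.6, no spreading noise removes the first-order bias of (1).

**Two ridges.** On $\mathbb R^2$, let $U(x)=\log\cosh(v_1\cdot x)+\log\cosh(v_2\cdot x)$ with $v_1,v_2$ linearly independent. If $v_1\perp v_2$, Theorem 4.1 gives exact noise for small $h$. Otherwise there is none for any $h>0$. Indeed, the variables $Y_j=v_j\cdot X$ are independent, and $\tanh Y_1$ has the arcsine law. Hence $\mathbb Ee^{iu\,v_2\cdot T_h(X)}$ contains the Bessel factor $J_0(uh\,v_1\cdot v_2)$, which has real zeros. Since $\varphi(uv_2)=1/\cosh(\pi u/2)$ has none, (2) fails.

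## 6 Conclusion and Limitations

At a fixed step size, the shape of the spreading noise can decide whether Drift–Spread reaches the Boltzmann target. Among local noises in one dimension, the bias can be removed for exactly three families and is at least first order for all other targets. Exact non-product examples exist in every higher dimension, while the light-tailed class of Theorem 4.6 contains only Gaussian ones.

The analysis assumes a fixed critic and exact fitting, and it makes no claim about returns in practice. The exact noise depends on the critic's parameters. The step-size thresholds in Theorems 4.2 and 4.5 are not explicit. A full classification remains open in higher dimensions, and in one dimension for nonlocal noise.

---

## A Explicit Noise and Convergence

We compute the candidate CF from (2) and then identify a random variable that has this CF.

### A.1 Proof of Theorem 4.1

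*Log-gamma target.* Here $e^X$ is gamma with shape $\alpha$. For $s=i\omega$, the gamma integral gives
$$
\mathbb Ee^{sT_h(X)}=\varphi(\omega)e^{-\psi(s)},\qquad\psi(s)=(\alpha+s)\log(1+hs)-h\alpha s.
$$
Put $b=1/h\ge\alpha$. Then $\psi(0)=\psi'(0)=0$, and for $\operatorname{Re}s>-b$,
$$
\psi''(s)=\frac1{s+b}+\frac{b-\alpha}{(s+b)^2}=\int_0^\infty e^{-sy}\big(1+(b-\alpha)y\big)e^{-by}\,dy.
$$
Integrating twice,
$$
\psi(s)=\int_0^\infty(e^{-sy}-1+sy)\,\frac{(1+(b-\alpha)y)e^{-by}}{y^2}\,dy.
$$
This is a Lévy–Khintchine exponent with a nonnegative Lévy measure. Hence there is an infinitely divisible $\epsilon$ with $\mathbb Ee^{s\epsilon}=e^{\psi(s)}$ for $\operatorname{Re}s>-b$. It satisfies (2).

*Logit-beta target.* Here $B=e^X/(1+e^X)$ is $\mathrm{Beta}(\alpha,c-\alpha)$, and $U'(X)=cB-\alpha$. For $s=i\omega$, Euler's integral gives
$$
\mathbb Ee^{sT_h(X)}=e^{h\alpha s}\,\mathbb E\big[B^s(1-B)^{-s}e^{-hcsB}\big]=\varphi(\omega)\,e^{h\alpha s}\,{}_1F_1(\alpha+s;c;-hcs).
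$$
Let $\beta=\alpha-c/2$ and $y(r)=e^{rs/2}\,{}_1F_1(\alpha+s;c;-rs)$. The last expression equals $\varphi(\omega)e^{h\beta s}y(hc)$. Kummer's equation becomes
$$
ry''+cy'+q(r)y=0,\qquad y(0)=1,\qquad q(r)=s^2\Big(1-\frac r4\Big)+\beta s.
$$
The process $2R$ is a squared Bessel process of dimension $2c$, and $R$ has generator $r\partial_r^2+c\partial_r$. Since $c\,\mathbb E(\tau\wedge t)=\mathbb ER_{\tau\wedge t}\le hc$, the time $\tau$ is finite.

By Itô's formula, $y(R_t)\exp\int_0^tq(R_u)\,du$ is a local martingale. As $hc\le4$, we have $\operatorname{Re}q\le0$ on $[0,hc]$, so it is bounded up to time $\tau$. Optional stopping yields
$$
1=y(hc)\,\mathbb E e^{-\omega^2V+i\omega\beta\tau}.
$$
The variable (4) therefore has CF $e^{-h\beta s}/y(hc)$, which proves (2).

*Sharpness.* Let $\alpha=c/2$ and $hc>4$. The odd map $T_h(x)=x-\frac{hc}2\tanh\frac x2$ has exactly two critical points $\pm x_0$, with $T_h(x_0)<0<T_h''(x_0)$. Stationary phase at these points, and one integration by parts elsewhere, give
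$$
\mathbb Ee^{i\omega T_h(X)}=C\omega^{-1/2}\cos\big(\omega T_h(x_0)+\pi/4\big)+O(\omega^{-1}),\qquad C>0.
$$
This continuous real function changes sign, so it has a zero. But $\varphi(\omega)=|\Gamma(\alpha+i\omega)|^2/\Gamma(\alpha)^2$ has none, and (2) fails. ∎

### A.2 Proof of Corollary 4.3

Each noise law is equivalent to Lebesgue measure. For Theorems 4.2 and 4.5 this is part of the statement. The law (4) is a mixture of Gaussians with $V>0$ almost surely. For the log-gamma noise,
$$
|m(\omega)|=(1+h^2\omega^2)^{\alpha/2}e^{-\omega\arctan(h\omega)}
$$
decays exponentially. Its density is thus real analytic, and so positive almost everywhere.

Doob's theorem states that if a Markov chain on $\mathbb R^d$ has an invariant probability and mutually equivalent transition laws, then it converges to that probability in total variation from every point (Kulik and Scheutzow, 2015). We apply it to (1) and integrate over $\pi_0$. ∎

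## B Soft-Minimum and Cauchy Targets

For these targets we invert the candidate CF and prove that the result is positive. After rescaling, the inverse converges to a positive density, which settles bounded regions. The main work is to control the sign of the tails uniformly in $h$.

### B.1 The Limiting Noise and a Saddle-Point Bound

For $c>0$, the Bessel product formula (Watson, 1944, Chapter XV) reads
$$
f(z):={}_0F_1(;c;-z^2)=\prod_{k\ge1}\Big(1-\frac{z^2}{r_k^2}\Big), \tag{6}
$$
where $0<2r_1<2r_2<\cdots$ are the positive zeros of $J_{c-1}$. Let $V_0=\sum_kE_k/r_k^2$ with independent standard exponentials $E_k$. Then $\mathbb Ee^{-V_0|\omega|^2}=1/{}_0F_1(;c;|\omega|^2)$, which is integrable. It is the CF of the continuous, strictly positive density
$$
k_0(y)=\mathbb E\big[(4\pi V_0)^{-d/2}e^{-|y|^2/(4V_0)}\big]. \tag{7}
$$
This law has an exponential moment, because $V_0$ does.

**Lemma B.1.** *For each $c>0$ there are $\varepsilon_0\in(0,1)$ and $\rho_0$ with the following property. Let $\phi$ and $A$ be holomorphic on $\{\frac12<|w|<2\}$, with $|\phi(w)-w-1/w|\le\varepsilon_0$ and $|A(w)-1|\le\varepsilon_0$ there. Then, for $\rho\ge\rho_0$,*
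$$
\Big|\int_{-\pi}^{\pi}e^{\rho\phi(e^{it})}A(e^{it})e^{i(1-c)t}\,dt\Big|\ge e^{3\rho/2}.
$$

*Proof.* Otherwise the bound fails along sequences with $\rho_n\to\infty$, and with $\phi_n\to w+1/w$ and $A_n\to1$ uniformly. The functions $\Phi_n(t)=\phi_n(e^{it})$ converge to $2\cos t$, with their derivatives, uniformly on $|\operatorname{Im}t|\le\frac12$. By Hurwitz's theorem, $\Phi_n'(t_n)=0$ for some $t_n\to0$.

Move the path to $t_n+[-\pi,\pi]$. The two connecting segments contribute $o(1)$, since $\operatorname{Re}\Phi_n<0$ on them. Taylor's formula gives, uniformly for $|x|\le\pi$,
$$
\Phi_n(t_n+x)-\Phi_n(t_n)=2\cos x-2+o(1)x^2.
$$
The real part is at most $-x^2/4$ for large $n$. Rescaling $x$ by $\sqrt{\rho_n}$ and using dominated convergence, the integral equals $e^{\rho_n\Phi_n(t_n)}\sqrt{\pi/\rho_n}\,(1+o(1))$. Since $\Phi_n(t_n)\to2$, this is a contradiction. ∎

### B.2 Proof of Theorem 4.2

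Dot products of complex vectors are bilinear. Put $\delta=\sqrt{ch}$.

*The candidate CF.* Define affine functions $\alpha_j(s)=a_j+\ell_j\cdot s$ by
$$
\sum_j\alpha_j(s)=c,\qquad\sum_j\alpha_j(s)v_j=s.
$$
Then $a_j>0$ and $\sum_j(\ell_j\cdot s)v_j=s$. Let $p_j(x)\propto e^{v_j\cdot x+b_j}$ be the softmax weights, so that $\nabla U=c\sum_jp_jv_j$. The map $x\mapsto p(x)$ is a diffeomorphism onto the open probability simplex, with $dx\propto\prod_jp_j^{-1}dp$. Moreover,
$$
e^{s\cdot x-U(x)}=e^{-\sum_j\alpha_j(s)b_j}\prod_jp_j^{\alpha_j(s)}.
$$
For $s=i\omega$ and a multi-index $n$, Dirichlet's integral therefore gives
$$
\mathbb E\Big[e^{s\cdot X}\prod_jp_j(X)^{n_j}\Big]=\varphi(\omega)\,\frac{\prod_j(\alpha_j(s))_{n_j}}{(c)_{|n|}},
$$
where $(\cdot)_n$ is the rising factorial. Expanding $e^{-hs\cdot\nabla U}$ in powers of the $p_j$, we obtain
$$
\mathbb Ee^{i\omega\cdot T_h(X)}=\varphi(\omega)F_\delta(i\delta\omega),\qquad F_\delta(\sigma)=\sum_{k\ge0}\frac{[z^k]\,e^{\Theta(z)}}{(c)_k}. \tag{8}
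$$
Here $[z^k]$ extracts a Taylor coefficient, and
$$
\Theta(z)=-\sum_j\Big(a_j+\frac{\ell_j\cdot\sigma}\delta\Big)\log(1+\delta z\,v_j\cdot\sigma).
$$
Hankel's formula for $1/\Gamma$ turns the series into
$$
F_\delta(\sigma)=\frac{\Gamma(c)}{2\pi i}\int e^{u+\Theta(1/u)}u^{-c}\,du. \tag{9}
$$
The contour comes from $-\infty$, follows a circle of radius greater than $\max_j|\delta v_j\cdot\sigma|$, and returns to $-\infty$.

The singularity of $\Theta$ at $\delta=0$ is removable, with value $-z\,\sigma\cdot\sigma$. Thus $F_\delta(\sigma)$ is entire in $(\delta,\sigma)$ and real at real arguments, and
$$
F_0(\sigma)={}_0F_1(;c;-\sigma\cdot\sigma)=\prod_k\Big(1-\frac{\sigma\cdot\sigma}{r_k^2}\Big).
$$
By (2) and (8), it suffices to show that $1/F_\delta(i\omega)$ is the CF of a random vector $Y$. The exact noise is then $\delta Y$.

*A bound in tubes.* Fix $M$. Let $|\operatorname{Re}\sigma|\le M$, $\rho=|\operatorname{Im}\sigma|$ and $\zeta=\sigma/\rho$. For large $\rho$ and small $\delta$, substituting $u=\rho w$ in (9) gives
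$$
F_\delta(\sigma)=\frac{\Gamma(c)\rho^{1-c}}{2\pi i}\int e^{\rho\phi(w)}A(w)w^{-c}\,dw,
$$
where the circular part of the contour is $|w|=1$ and
$$
\phi(w)=w-\sum_j\frac{\ell_j\cdot\zeta}\delta\log\Big(1+\frac{\delta v_j\cdot\zeta}w\Big),\qquad A(w)=\prod_j\Big(1+\frac{\delta v_j\cdot\zeta}w\Big)^{-a_j}.
$$
Since $\zeta\cdot\zeta=-1+O(1/\rho)$, we have $\phi(w)=w+1/w+O(\delta+1/\rho)$ and $A=1+O(\delta)$, uniformly on $|w|\ge\frac12$. Lemma B.1 bounds the circular part from below. On the two rays $\operatorname{Re}\phi(w)\le-|w|/2$, so they contribute $O(1)$ to the integral. Hence there are $\rho_1$ and $\delta_1>0$, depending on $M$, such that
$$
|F_\delta(\sigma)|\ge e^{|\operatorname{Im}\sigma|}\quad\text{if }|\operatorname{Re}\sigma|\le M,\ |\operatorname{Im}\sigma|\ge\rho_1,\ 0\le\delta\le\delta_1. \tag{10}
$$

Now let $S\subset\mathbb C^d$ be closed, with bounded real parts, and suppose that $F_0$ has no zero on $S$. For large imaginary parts we use (10). On the remaining compact set we use continuity and the orthogonal invariance of $F_0$. This gives $\varepsilon,C>0$ such that, for every real orthogonal matrix $O$,
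$$
|1/F_\delta(O\sigma)|\le Ce^{-|\operatorname{Im}\sigma|}\quad\text{if }\operatorname{dist}(\sigma,S)\le\varepsilon,\ 0\le\delta\le\varepsilon. \tag{11}
$$

*Bounded regions.* Since $\operatorname{Re}(\sigma\cdot\sigma)\le|\operatorname{Re}\sigma|^2$, we may take $S=\{|\operatorname{Re}\sigma|\le r_1/2\}$. For small $\delta$, define the real continuous function
$$
k_\delta(y)=(2\pi)^{-d}\int\frac{e^{-i\omega\cdot y}}{F_\delta(i\omega)}\,d\omega.
$$
By Cauchy's theorem, $i\omega$ may be replaced by $x+i\omega$ for any real $x$ with $|x|\le r_1/2$. Therefore
$$
|k_\delta(y)|\le Ce^{-r_1|y|/2}. \tag{12}
$$
Fourier inversion shows that $k_\delta$ has transform $1/F_\delta(i\omega)$ and total mass one. By (11) and dominated convergence, $k_\delta\to k_0$ uniformly. By (7), $k_\delta$ is positive on any given ball once $\delta$ is small.

*The first pole.* Suppose that $k_{\delta_n}(y_n)\le0$ for some $\delta_n\to0$. Then $L_n=|y_n|\to\infty$. Choose orthogonal matrices $O_n$ with $y_n=L_nO_ne_1$, and set
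$$
G_n(z,\tau)=F_{\delta_n}(O_n(z,\tau)),\qquad(z,\tau)\in\mathbb C\times\mathbb C^{d-1}.
$$
When $d=1$, the variables $\tau$ and $\nu$ are absent. We have $G_n\to F_0$ locally uniformly. Choose $\nu_0\in(0,r_1/2)$ and $r',r''$ with
$$
r_1<r'<\sqrt{r_1^2+\nu_0^2}<r''<r_2.
$$
On the complex ball $|\tau|\le2\nu_0$, the point $z_0(\tau)=\sqrt{r_1^2-\tau\cdot\tau}$ is a simple zero of $F_0(\cdot,\tau)$. Rouché's theorem and the implicit function theorem give simple zeros $z_n(\tau)$ of $G_n(\cdot,\tau)$. They are holomorphic in $\tau$ and real for real $\tau$. They converge uniformly to $z_0$, and their derivatives converge on smaller balls.

On real $\tau$, the function $z_0$ has a strict maximum at $0$. Hence there are real points $\tau_n\to0$ with $\nabla z_n(\tau_n)=0$.

*Positivity of the tails.* Shifting the integral by $(0,\tau_n)$ gives
$$
k_{\delta_n}(y_n)=(2\pi)^{1-d}\int_{\mathbb R^{d-1}}\frac1{2\pi i}\int_{\operatorname{Re}z=0}\frac{e^{-L_nz}}{G_n(z,\tau_n+i\nu)}\,dz\,d\nu.
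$$
The zeros of $F_0(\cdot,i\nu)$ are $\pm\sqrt{r_k^2+|\nu|^2}$. For $|\nu|\ge\nu_0$, move the inner contour to $\operatorname{Re}z=r'$. By (11), no pole is crossed. For $|\nu|<\nu_0$, move it to $\operatorname{Re}z=r''$. By (10) and the argument principle on a fixed rectangle, exactly one pole is crossed, namely $z_n(\tau_n+i\nu)$. Bounding both shifted integrals by (11), we get
$$
k_{\delta_n}(y_n)=(2\pi)^{1-d}\int_{|\nu|<\nu_0}\frac{e^{-L_nz_n(\tau_n+i\nu)}}{-\partial_zG_n\big(z_n(\tau_n+i\nu),\tau_n+i\nu\big)}\,d\nu+O(e^{-r'L_n}).
$$
The denominator converges uniformly to a continuous nonvanishing function. By (6), its limiting value at $\nu=0$ is $-f'(r_1)>0$. Since $\nabla z_n(\tau_n)=0$, Taylor's formula gives
$$
z_n(\tau_n+i\nu)-z_n(\tau_n)=\sqrt{r_1^2+|\nu|^2}-r_1+o(1)|\nu|^2,
$$
uniformly for $|\nu|\le\nu_0$. The real part is at least $|\nu|^2/(4r_1)$ for large $n$. Rescale $\nu$ by $\sqrt{L_n}$ and apply dominated convergence. Since $z_n(\tau_n)\to r_1<r'$, the error term is negligible, and
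$$
L_n^{(d-1)/2}e^{L_nz_n(\tau_n)}k_{\delta_n}(y_n)\longrightarrow\frac{(r_1/2\pi)^{(d-1)/2}}{-f'(r_1)}>0.
$$
This contradicts the choice of $y_n$. Thus $k_\delta>0$ everywhere for all small $\delta$. Locality follows from (12), and the limiting law is (7). ∎

### B.3 Proof of Theorem 4.5

*The candidate CF.* Now put $\delta=\sqrt h/2$. The variable $z=(X-i)/(X+i)$ is uniform on the unit circle, and
$$
iT_h(X)=-\frac{1+z}{1-z}-\frac h2\Big(\frac1z-z\Big).
$$
For $\omega\ge0$, the exponential of $\omega$ times this expression is holomorphic on $0<|z|<1$ and bounded near $|z|=1$. Its mean over the unit circle thus equals its mean over $|z|=\delta$. Substitute $z=-\delta w$, and use $\varphi(\omega)=e^{-|\omega|}$ and symmetry. This gives
$$
\mathbb Ee^{i\omega T_h(X)}=\varphi(\omega)\Psi_\delta(\sqrt h\,|\omega|),
$$
where
$$
\Psi_\delta(u)=\frac1{2\pi}\int_{-\pi}^\pi e^{u\phi_\delta(e^{it})}dt,\qquad\phi_\delta(w)=\frac w{1+\delta w}+\frac1w-\delta^2w.
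$$
Here $\Psi_0(u)={}_0F_1(;1;u^2)$. Since $\phi_\delta(w)=w^{-1}+(1-\delta^2)w-\delta w^2+\cdots$, taking constant terms of its powers yields
$$
1/\Psi_\delta(u)=1-(1-\delta^2)u^2+\tfrac\delta2u^3+O(u^4). \tag{13}
$$

*Uniform bounds.* The function $\Psi_\delta(u)$ is holomorphic for $u\in\mathbb C$ and complex $|\delta|<1/4$. For $u=\rho+iv$ with $\rho$ large and $v,\delta$ small, apply Lemma B.1 with $c=1$ and $A=e^{iv\phi_\delta}$. For bounded $\rho$, use continuity and $\Psi_0\ge1$ on $\mathbb R$. We obtain $\varepsilon>0$ such that
$$
|1/\Psi_\delta(u)|\le Ce^{-\operatorname{Re}u}\quad\text{if }|\delta|\le\varepsilon,\ \operatorname{dist}(u,[0,\infty))\le\varepsilon.
$$
Let $D=1/\Psi_\delta-1/\Psi_0$. Schwarz's lemma in $\delta$ and Cauchy's estimates in $u$ give $|D^{(j)}(u)|\le C|\delta|e^{-u}$ for $u\ge0$ and $j\le5$.

*Positivity.* Let $k_\delta$ be the inverse Fourier transform of $1/\Psi_\delta(|u|)$, so that $k_0$ is (7) with $c=d=1$. Then
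$$
k_\delta(y)-k_0(y)=\frac1\pi\int_0^\infty\cos(uy)D(u)\,du=O(\delta)
$$
uniformly in $y$. By (13), $D'(0)=0$ and $D'''(0)=3\delta$. Five integrations by parts give
$$
k_\delta(y)=k_0(y)+\frac{3\delta}{\pi y^4}+O(\delta|y|^{-5}). \tag{14}
$$
Thus $k_\delta>0$ outside a fixed interval. The uniform bound gives positivity inside that interval for small $\delta$.

By (14), $k_\delta$ is integrable, so it is the density of a variable $Y$ with CF $1/\Psi_\delta(|u|)$. The noise $\sqrt h\,Y$ is exact. Integrating (14) over $|y|>r/\sqrt h$, where $k_0$ has exponentially small mass, gives the stated jump probability. ∎

## C Classification and Lower Bound

A bias of order $o(h)$ determines the noise CF through order $h^2$. We show that the second-order coefficient must be a polynomial, and then solve the resulting equation for $U$.

### C.1 What a Small Bias Forces

Define
$$
N(\omega)=\mathbb E\big[\omega^\top\nabla^2U(X)\omega\;e^{i\omega\cdot X}\big],\qquad g(\omega)=\frac12\Big(|\omega|^4+\frac{N(\omega)}{\varphi(\omega)}\Big),
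$$
the latter wherever $\varphi\ne0$.

**Lemma C.1.** *Suppose that $\operatorname{Bias}(h,K_h)=o(h)$ along a sequence $h\to0$, and let $m_h$ be the CF of $K_h$. For each fixed $\omega$,*
$$
(1-m_h)\big(\varphi+o(h)\big)=m_h\Big[h|\omega|^2\varphi+\frac{h^2}2\big(|\omega|^4\varphi-N\big)\Big]+o(h^2). \tag{15}
$$
*In particular, wherever $\varphi(\omega)\neq0$,*
$$
m_h(\omega)=1-h|\omega|^2+h^2g(\omega)+o(h^2). \tag{16}
$$

*Proof.* Choose $\pi_0$ such that $\mathsf d(\pi_k,\pi^*)\le\operatorname{Bias}(h,K_h)+h^2$ for all large $k$. Let $\mu$ be the average of $\lceil h^{-3}\rceil$ consecutive such policies. Then $\mathsf d(\mu,\pi^*)=o(h)$. Telescoping (1) gives
$$
\widehat\mu(\omega)=m_h(\omega)\Big(\widehat\mu(\omega)+\int f_h\,d\mu\Big)+O(h^3),\qquad f_h(x)=e^{i\omega\cdot x}\big(e^{-ih\omega\cdot\nabla U(x)}-1\big).
$$
The function $f_h$ is bounded, and $|f_h|+|\nabla f_h|\le C_\omega h(|\nabla U|+\|\nabla^2U\|)$. Hence $\widehat\mu=\varphi+o(h)$ and $\int f_h\,d\mu=\mathbb Ef_h(X)+o(h^2)$.

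Under Assumption 3.1, integration by parts gives
$$
\mathbb E[\nabla U\,e^{i\omega\cdot X}]=i\omega\varphi,\qquad\mathbb E[(\omega\cdot\nabla U)^2e^{i\omega\cdot X}]=N-|\omega|^4\varphi.
$$
By Taylor's formula and dominated convergence, $\mathbb Ef_h(X)$ equals the bracket in (15) up to $o(h^2)$. This proves (15). Solving for $m_h$ gives (16). ∎

We will use the central fourth difference
$$
\Delta_t^4f(u)=f(u+2t)-4f(u+t)+6f(u)-4f(u-t)+f(u-2t).
$$
It annihilates quadratics and multiplies $e^{iuy}$ by $16\sin^4(ty/2)$.

### C.2 Proof of Theorem 4.4

*(iii) implies (ii).* The change $x\mapsto\beta x+\beta'$ preserves the form of (1) and replaces $h$ by $\beta^2h$. It thus suffices to treat the three listed potentials. The exact Gaussian noise is local. For the log-gamma noise, $\psi(\pm h^{-1/2})\to1$, so Chernoff's bound gives locality. The logit-beta case is Theorem 4.2 with $v_0=-\alpha/c$ and $v_1=1-\alpha/c$.

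*(ii) implies (i).* Take $\pi_0=\pi^*$.

It remains to derive (iii) from (i). All limits below are along the given sequence.

*The coefficient is a polynomial.* Fix a small $t>0$. By (16),
$$
16\,\mathbb E\sin^4(t\epsilon_h/2)=\Delta_t^4m_h(0)=O(h^2).
$$
Therefore $\mathbb E[\epsilon_h^4;|\epsilon_h|\le1]\le Ch^2$. For every $r\in(0,1)$,
$$
\mathbb E[|\epsilon_h|^5;|\epsilon_h|\le1]\le Crh^2+\mathbb P(|\epsilon_h|>r).
$$
By locality, the left side is $o(h^2)$. The event $|\epsilon_h|>1$ also has probability $o(h^2)$. Taylor's formula now gives polynomials $p_h$ of degree at most four with $m_h(\omega)=p_h(\omega)+o(h^2)$ for every $\omega$.

By (16), the polynomials $(p_h-1+h\omega^2)/h^2$ converge pointwise near $0$. Their coefficients therefore converge to those of a polynomial $\tilde g$ of degree at most four. So (16) holds for every real $\omega$, with $\tilde g$ in place of $g$. Inserting this in (15) and comparing terms of order $h^2$, we find
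$$
N(\omega)=\big(2\tilde g(\omega)-\omega^4\big)\varphi(\omega)\qquad\text{for all }\omega.
$$

*A Riccati equation.* Since $N(\omega)=O(\omega^2)$ at $0$, the polynomial factor is divisible by $\omega^2$. Dividing by $\omega^2$ and using uniqueness of Fourier transforms gives
$$
U''\pi^*=c_0\pi^*+c_1(\pi^*)'+c_2(\pi^*)''.
$$
Taking real parts, we may assume that the constants are real. With $v=U'$, this reads
$$
(1+c_2)v'=c_0-c_1v+c_2v^2.
$$
The function $v$ is not constant, because $e^{-U}$ is integrable. If $c_2=-1$, the continuous function $v$ would take at most two values, which is impossible. Thus $v'=q(v)$ on all of $\mathbb R$, for a real polynomial $q$ of degree at most two.

*Solving the equation.* By uniqueness for this ODE, $v'$ never vanishes. Since $\mathbb Ev'(X)=\mathbb Ev(X)^2>0$, it is positive. Since $\mathbb Ev(X)=0$, the range of $v$ is an interval $(v_-,v_+)$ containing $0$.

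The solution is global, so a finite endpoint is a zero of $q$. An infinite endpoint forces $\deg q\le1$, since otherwise $v$ would blow up at a finite point. There are three cases.

- If both endpoints are infinite, $q$ is a positive constant and $U$ is quadratic.
- If exactly one is finite, reflect $x$ so that it is $v_-$. Then $q(v)=\beta(v-v_-)$ and $v=v_-+Ce^{\beta x}$ with $\beta,C>0$. This is the log-gamma family.
- If both are finite, $q$ is a positive multiple of $(v-v_-)(v_+-v)$. Then $v=v_-+(v_+-v_-)/(1+e^{-\beta x-\beta'})$ with $\beta>0$. This is the logit-beta family.

The restrictions on $\alpha$ follow from $v_-<0<v_+$. ∎

### C.3 Proof of Theorem 4.6

If the bound fails, there are $h_n\to0$ and laws $K_n$ with bias $o(h_n)$. Then (16) holds near $0$. We show that $U$ is quadratic.

*Tilted moments.* For real $s$, let $W=U-s\cdot x$, and let $\mathbb E_s$ denote expectation under the density proportional to $e^{-W}$. For a smooth compactly supported cutoff $\chi$,
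$$
\mathbb E_s[\chi^2|\nabla W|^2]=\mathbb E_s[\chi^2\Delta U+2\chi\nabla\chi\cdot\nabla W].
$$
By (5), $|\Delta U|\le\frac14|\nabla W|^2+C_s$. The last term is at most $\frac14\chi^2|\nabla W|^2+4|\nabla\chi|^2$. Absorbing these terms and removing the cutoff shows that $\mathbb E_s|\nabla U|^2<\infty$. By (5), $\mathbb E_s\|\nabla^2U\|<\infty$ as well.

Consequently, $\varphi$ and $N$ are entire. Integration by parts gives
$$
\mathbb E_s\nabla U=s,\qquad H(s):=\mathbb E_s\nabla^2U=\operatorname{Cov}_s(\nabla U)\succeq0.
$$
By (5), for every $\varepsilon>0$,
$$
\operatorname{tr}H(s)\le\sqrt d\,\big(\varepsilon|s|^2+\varepsilon\operatorname{tr}H(s)+C_\varepsilon\big).
$$
The real-analytic function $P(s)=s^\top H(s)s$ therefore satisfies
$$
0\le P(s)=o(|s|^4)\qquad\text{as }|s|\to\infty. \tag{17}
$$
The function $g$ extends holomorphically near $0$, and there $g(-is)=\frac12(|s|^4-P(s))$.

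*Rare jumps cannot contribute.* We use two standard facts about finite positive measures on $\mathbb R$.

1. If their Fourier transforms converge near $0$ to a continuous function, the measures are tight and have bounded mass. The limit thus agrees near $0$ with the transform of a finite positive measure. This is the truncation argument in Lévy's continuity theorem.
2. If a Fourier transform is analytic near $0$, the Laplace transform is finite on an interval around $0$. Any finite endpoint of the maximal such interval is a singularity of the Laplace transform (Lukacs, 1970, Theorem 7.1.1).

Fix a unit vector $\theta$, and put $g_\theta(u)=g(u\theta)$. For small $u$ and $t$, (16) gives
$$
\Delta_t^4g_\theta(u)=\lim_{n\to\infty}h_n^{-2}\,\mathbb E\big[16\sin^4(t\,\theta\cdot\epsilon_n/2)\,e^{iu\theta\cdot\epsilon_n}\big],\qquad\epsilon_n\sim K_n.
$$
Apply the first fact to this limit, and again to $t^{-4}\Delta_t^4g_\theta\to g_\theta^{(4)}$. Near $0$, the function $g_\theta^{(4)}$ is then the Fourier transform of a finite positive measure $\nu$.

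The function $G(t)=\frac12(t^4-P(t\theta))$ is real analytic on all of $\mathbb R$ and equals $g_\theta(-it)$ near $0$. By the second fact,
$$
G^{(4)}(t)=\int e^{ty}\,\nu(dy)\qquad\text{for all real }t.
$$
If $\nu$ had mass away from $0$, then $G$ would grow exponentially in one direction, contradicting (17). So $G^{(4)}$ is constant.

As $\theta$ is arbitrary, all homogeneous Taylor terms of $P$ of degree above four vanish, and $P$ is a polynomial. By (17), its quartic part vanishes. By nonnegativity, so does its cubic part. Hence $P(s)=s^\top H(0)s$.

*The Hessian is constant.* By analytic continuation,
$$
\mathbb E\big[\omega^\top(\nabla^2U-H(0))\omega\;e^{i\omega\cdot X}\big]=0\qquad\text{for all }\omega.
$$
Fourier inversion and mollification give $\mathbb E\langle\nabla^2U-H(0),\nabla^2f\rangle=0$ for every $f\in C_c^2$.

Take $f(x)=\chi(x/R)U(x)$, where $\chi$ is a cutoff equal to one near $0$, and let $R\to\infty$. By Assumption 3.1, $\nabla^2f\to\nabla^2U$ in $L^2(\pi^*)$. Since $H(0)=\mathbb E\nabla^2U$, we conclude that
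$$
\mathbb E\|\nabla^2U-H(0)\|^2=\mathbb E\langle\nabla^2U-H(0),\nabla^2U\rangle=0.
$$
The density $\pi^*$ is positive and $\nabla^2U$ is continuous, so $U$ is quadratic. ∎
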